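# Dominance-Based Algorithms: The Largest Extension of Weak Mean-Based Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Galgana recently showed that *weak mean-based algorithms* (WMBAs) concentrate play on the *correlated rationalizable set* (CRS) in time average. We determine exactly how far this theorem extends. We introduce *dominance-based algorithms* (DBAs) and prove that a class containing the WMBAs guarantees concentration on the CRS if and only if all its members are DBAs. For mirror descent with a separable regularizer, we show that self-play concentrates on the CRS in every finite game exactly when the regularizer is steep. We then characterize all limit sets of WMBA and DBA dynamics. This settles an open problem: the convergent worst welfare extremum of WMBAs is NP-hard to approximate, even with two players. For DBAs, it is computable in polynomial time.

## 1 Introduction

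An analyst of a market run by learning agents rarely knows which algorithms they use, so useful predictions must hold for a whole class of algorithms. One basic prediction is that play concentrates on the CRS, the set left by iterated elimination of strictly dominated strategies (IESDS). It holds for mean-based algorithms (MBAs) [2, 4]. Galgana [6, Theorem 1] extended its time-average form to WMBAs, which rarely play an action whose average reward stays behind the leader's. That theory has two limitations:

- Its condition is not necessary, and it excludes standard algorithms that do learn rationalizable play.
- It gives no efficient way to find the lowest welfare at which play can settle.

These lead to the question we study:

*What is the largest class of algorithms to which the WMBA guarantee extends, and what can be computed about its outcomes?*

### 1.1 Contributions

A DBA has to abandon an action only when one fixed mixed strategy beats it by a fixed margin on all but a vanishing fraction of rounds.

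**Rationalizability.** DBA dynamics concentrate on the CRS, while every other algorithm fails to do so against some WMBA in some two-player game (Theorem 1). The WMBA theorem therefore has a unique largest extension. The guarantee also holds for compact action spaces (Proposition 2).

**Learning algorithms.** Mirror descent (MD) with a steep regularizer was shown in [6] to be a WMBA for two actions. We show that this fails for three or more actions, although steep MD is always a DBA. For *every* non-steep regularizer, a strictly dominated action survives in self-play in some $2\times2\times3$ game (Theorem 2).

**Outcomes.** We identify the possible limit sets of the empirical distribution for both classes, with and without no regret (Theorem 3). It is NP-hard to decide whether the convergent worst extremum of WMBAs is near $0$ or equal to $1$ (Theorem 4), which answers a question in [6, Section 6]. The DBA extrema all reduce to linear programming (Theorem 5).

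## 2 Related Work

**Mean-based learning.** MBAs are due to Braverman et al. [4], and their convergence to the CRS to Bichler et al. [2]. The closest work is [6], whose model we adopt, together with its device of following a schedule until someone deviates. Nisan and Zerah [14] give another sufficient condition, *domination avoidance*. It covers internal-regret minimizers, variable-rate multiplicative weights, and contextual algorithms, but it yields only elimination by *pure* strategies. Neither [6] nor [14] shows its condition to be necessary.

**Rationalizability and equilibrium.** The DBA condition is a frequency version of the adaptive learning of Milgrom and Roberts [13], and our sufficiency proof adapts the arguments of [13, 14]. The converse is what identifies the class as the largest one. Realizing a connected set as the limit set of empirical distributions is a classical construction [17]. Our hardness proof uses actions that police the opponent's mixture, as do reductions for Nash equilibria [5, 7].

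**Survival of dominated strategies.** Steep regularized dynamics eliminate dominated strategies in continuous time [10, 11], whereas the Euclidean projection dynamic need not [16]. Mertikopoulos and Sandholm [11] conjectured that this failure extends to all discontinuous, that is, non-steep, Hessian dynamics. Theorem 2 proves a discrete-time, three-player form of that statement. Its proof borrows the slightly inferior twin action of [8, 16], the cycling opponent of [12], and the energy argument of [1].

Table 1: Membership in the two classes. A cross means that some member of the family fails. The first row follows from [6] and Proposition 1, and the rest from Section 4.2.

| Algorithm | WMBA | DBA |
|---|---|---|
| MBAs, batched fictitious play, steep MD with two actions | ✓ | ✓ |
| Steep MD with three or more actions | ✗ | ✓ |
| No internal regret | ✗ | ✓ |
| Contextual MBAs | ✗ | ✓ |
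| Sliding-window leader | ✗ | ✓ |
| Non-steep MD, including projected gradient ascent | ✗ | ✗ |

## 3 Model

**Game.** Player $n\in[N]$ has a finite action set $\mathcal A_n$ and a payoff $u_n:\mathcal A\to[0,1]$, where $\mathcal A\doteq\prod_n\mathcal A_n$. We write $\mathrm{BR}_n(\mathbf q)$ for its best responses to a belief $\mathbf q\in\Delta(\mathcal A_{-n})$. The CRS $\tilde{\mathcal A}$ is what remains after repeatedly deleting actions that are best responses to no belief on the opponents' remaining profiles. We use two standard facts [3, 15]:

- **(F1)** An action is a best response to no belief on a set of opponent profiles if and only if some mixed strategy does strictly better against each of them.
- **(F2)** The CRS is the largest product set in which every action is a best response to some belief on the set.

**Learning.** An algorithm maps past reward vectors in $[0,1]^{\mathcal A_n}$ to a mixed strategy $p_{n,t}$. In a game, the joint strategy is $\mathbf p_t\doteq\prod_n p_{n,t}$, and player $n$ observes $r_{n,t}\doteq u_n(\cdot,\mathbf p_{-n,t})$. Each condition on an algorithm is required on every reward history. We drop the index $n$ when discussing a single algorithm.

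**Empirical strategies.** Bars denote averages over the first $T$ rounds, as in $\bar{\mathbf p}_T$ and $\bar r_T$. The *gap* of an action is $\delta_T(a)\doteq\max_b\bar r_T(b)-\bar r_T(a)$. A set $E$ of rounds is *sparse* if $|E\cap[1,T]|=o(T)$.

**Definition 1** ([4, 6]). An algorithm is an *MBA* if there is a nonincreasing $\gamma_T\to0$ such that $\delta_T(a)>\gamma_T$ implies $p_{T+1}(a)\le\gamma_T$. It is a *WMBA* if $\liminf_T\delta_T(a)>0$ implies $\bar p_T(a)\to0$.

**Definition 2** (Dominance-based algorithm). An action $a$ is *essentially dominated* on a reward history if there are a mixed strategy $\sigma$, a margin $\kappa>0$, and a sparse set $E$ with
$$\langle\sigma,r_t\rangle\ge r_t(a)+\kappa\qquad\text{for all }t\notin E.\tag{1}$$
An algorithm is a *DBA* if $\bar p_T(a)\to0$ for every essentially dominated action $a$.

Averaging (1) gives $\liminf_T\delta_T(a)\ge\kappa$, so every WMBA is a DBA. The algorithms of Section 4.2 show that the inclusion is strict.

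**Proposition 1.** $\mathrm{WMBA}\subsetneq\mathrm{DBA}$.

**No regret.** An algorithm has *no regret* if $\sum_{t\le T}(r_t(a)-\langle p_t,r_t\rangle)\le o(T)$ for every $a$. The subscript NR restricts a class to such algorithms. A joint distribution $\boldsymbol\mu$ is a *coarse correlated equilibrium* (CCE) if $u_n(\boldsymbol\mu)\ge u_n(a,\boldsymbol\mu_{-n})$ for all $n$ and $a$.

## 4 Guarantees

We begin with the characterization of DBAs (Section 4.1) and apply it to specific algorithms (Section 4.2). We then describe limit sets (Section 4.3) and use them to study welfare (Section 4.4).

### 4.1 Rationalizability

A class *guarantees rationalizability* if $\bar{\mathbf p}_T(\tilde{\mathcal A})\to1$ in every finite game whenever all players use members of the class.

**Theorem 1.**

1. *DBA dynamics guarantee $\bar{\mathbf p}_T(\tilde{\mathcal A})\to1$.*
2. *For every algorithm that is not a DBA, there are a finite two-player game and a $\mathrm{WMBA}_{\mathrm{NR}}$ opponent against which $\bar{\mathbf p}_T(\tilde{\mathcal A})\not\to1$.*

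*Hence a class containing $\mathrm{WMBA}_{\mathrm{NR}}$ guarantees rationalizability if and only if it is contained in $\mathrm{DBA}$.*

For the first part, we show that the actions with nonvanishing frequency justify one another. For the second, we reproduce an arbitrary offending reward history exactly inside a finite game. The opponent's dominated actions supply the exceptional rounds (Section A.2). Only two stages of IESDS are involved, so a class containing the WMBAs that always performs two stages performs all of them.

Restricting $\sigma$ in (1) to pure actions gives the same characterization for elimination by pure strategies. The resulting class contains the domination-avoiding algorithms of [14].

We can also drop finiteness. On a compact metric action space, a DBA must give vanishing frequency to some neighborhood of each essentially dominated action.

**Proposition 2.** *With compact metric action spaces and continuous payoffs, DBA dynamics guarantee $\bar{\mathbf p}_T(O)\to1$ for every open set $O$ containing the CRS.*

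### 4.2 Learning Algorithms

The opponent in Theorem 1 is built for the purpose. For MD, copies of the algorithm itself suffice. For each finite action set, fix a strictly convex regularizer $\Psi$ and a fully mixed $p_1$. Fix also nonincreasing rates $\eta_t>0$ with $\sum_t\eta_t=\infty$. MD plays
$$p_{t+1}=\arg\max_p\{\eta_t\langle r_t,p\rangle-D_\Psi(p,p_t)\},\tag{2}$$
where $D_\Psi(p,p')\doteq\Psi(p)-\Psi(p')-\langle\nabla\Psi(p'),p-p'\rangle$.

We call $\Psi$ *non-steep* if it is continuously differentiable on the closed simplex. We call it *steep* in either of two cases:

- It is continuous on the simplex and differentiable in the relative interior, and its gradient along the simplex diverges in norm at the boundary.
- It equals $\sum_a\psi(p(a))$ with $\psi\in C^1(0,1]$ strictly convex and $\psi'(0+)=-\infty$.

The entropy, Tsallis, and log-barrier regularizers are steep, and the Euclidean one is non-steep.

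**Theorem 2.**

1. *Steep MD is a DBA. With at least three actions and $\eta_t=\eta_1t^{-\alpha}$, $0<\alpha\le1$, it is not a WMBA.*
2. *For any non-steep regularizers, there is a $2\times2\times3$ game in which MD self-play gives nonvanishing frequency to a strictly dominated action.*

*In particular, for $\Psi(p)=\sum_a\psi(p(a))$ with $\psi\in C^1(0,1]$ strictly convex, MD self-play concentrates on the CRS in every finite game if and only if $\psi'(0+)=-\infty$.*

A steep regularizer retains all evidence against an action, while a non-steep one discards evidence at the boundary. In our game, two players cycle forever and repeatedly push the third toward a vertex. Each time it leaves, it uses the dominated action again (Sections B.1–B.3).

Three further families are DBAs. An algorithm has *no internal regret* if $\sum_{t\le T}p_t(a)(r_t(b)-r_t(a))\le o(T)$ for all $a,b$. A *contextual MBA* assigns each round to one of finitely many contexts, based on the past, and runs a separate MBA in each. A *sliding-window leader* best responds to the last $m$ reward vectors, for a fixed $m$.

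**Proposition 3.** *All algorithms in these three families are DBAs, and each family contains an algorithm that is not a WMBA.*

Players may therefore choose freely among the first five rows of Table 1, and play still concentrates on the CRS.

### 4.3 Limits of Empirical Strategies

We next sharpen the conclusion of Theorem 1. A set $\Lambda\subseteq\Delta(\mathcal A)$ is *attainable* by a class if it is the set of limit points of $\bar{\mathbf p}_T$ for some profile from the class. Let $S\doteq\bigcup_{\boldsymbol\mu\in\Lambda}\operatorname{supp}\boldsymbol\mu$, with projections $S_n$ and $S_{-n}$.

**Theorem 3.** *A set $\Lambda$ is attainable by WMBAs if and only if it is nonempty, compact, and connected, and*
$$\text{for all }n\text{ and }a\in S_n,\quad a\in\mathrm{BR}_n(\boldsymbol\mu_{-n})\text{ for some }\boldsymbol\mu\in\Lambda.\tag{W}$$
*The same holds for DBAs with (W) replaced by*
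$$\text{for all }n\text{ and }a\in S_n,\quad a\in\mathrm{BR}_n(\mathbf q)\text{ for some }\mathbf q\in\Delta(S_{-n}).\tag{D}$$
*For either class, no regret adds exactly the condition that $\Lambda$ consist of CCEs.*

Singletons in (W) give the WMBA limits of [6, Proposition 5], and polytopes give the extrema of [6, Propositions 6 and 8]. The proof moves through $\Lambda$ in ever smaller steps and stays ever longer at each one (Section C.1).

### 4.4 Welfare Extrema

Let $\mathrm{Wel}(\boldsymbol\mu)\doteq\sum_nu_n(\boldsymbol\mu)/\max_{\mathbf a}\sum_nu_n(\mathbf a)$, with a positive denominator. As in [6], the *worst* and *best extrema* of a class $\mathcal C$ are the infimum and supremum of $\liminf_T\mathrm{Wel}(\bar{\mathbf p}_T)$ over its profiles. The *convergent worst extremum* $\underline{\mathrm{Wel}}_c(\mathcal C)$ is the infimum over the profiles whose welfare converges. Inputs below are rational, with explicit payoff tables.

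For WMBAs, the first two extrema are computable in polynomial time [6, Proposition 9]. The deletion method used there also handles any system of linear requirements.

**Proposition 4.** *Given linear inequalities defining a polytope $P\subseteq\Delta(\mathcal A)$, one can decide in polynomial time whether $\mathrm{WMBA}$, or $\mathrm{WMBA}_{\mathrm{NR}}$, attains a subset of $P$.*

It is thus easy to test whether welfare can converge to a *given* level. Finding a level is hard.

**Theorem 4.** *Let $\mathcal C\in\{\mathrm{WMBA},\mathrm{WMBA}_{\mathrm{NR}}\}$. Deciding whether $\underline{\mathrm{Wel}}_c(\mathcal C)$ is at most a given number is NP-complete. For every fixed $\varepsilon\in(0,1)$, it is NP-hard to distinguish $\underline{\mathrm{Wel}}_c(\mathcal C)\le\varepsilon$ from $\underline{\mathrm{Wel}}_c(\mathcal C)=1$. This holds for two-player games with payoffs from a finite set depending only on $\varepsilon$.*

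Under (W), different actions may be justified by different distributions, and convergence forces these to agree on just one number. Our reduction stores a whole satisfying assignment in the ternary digits of that number (Section C.3).

**Computation for DBAs.** The difficulty disappears in the larger class.

**Theorem 5.** *For $\mathcal C\in\{\mathrm{DBA},\mathrm{DBA}_{\mathrm{NR}}\}$, one can compute in polynomial time linear inequalities for a polytope $P_{\mathcal C}$ that contains every attainable set and in which attainable singletons are dense. Both worst extrema equal $\min_{P_{\mathcal C}}\mathrm{Wel}$, and the best equals $\max_{P_{\mathcal C}}\mathrm{Wel}$. Moreover, $P_{\mathrm{DBA}}=\Delta(\tilde{\mathcal A})$.*

## 5 Examples

**Price competition.** In [6, Example 6], two firms have one and five loyal consumers and compete for nine shoppers. The CRS is $\{0.5,0.9\}\times\{0.5,0.9,1\}$. On it, normalized profit is smallest at $(0.5,0.5)$, where it is $1/2$, and largest at $(0.9,1)$, where it is $14/15$. Every distribution with support exactly the CRS satisfies (D), so DBA play can converge at any profit strictly between these values.

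Table 2: Worst and best extrema of profit. The first two rows are from [6].

| Class | Profit |
|---|---|
| MBA | [0.556, 0.582] |
| WMBA | [0.500, 0.696] |
| DBA | [0.500, 0.933] |

**Convergent welfare.** In [6, Example 1], requiring welfare to converge nearly closes the gap between MBAs and WMBAs. In general, the gap can be arbitrarily close to $1$. For a satisfiable formula, the first game in Section C.3 lets WMBA welfare converge to at most $\varepsilon$, while welfare converges to $1$ under every MBA profile.

## 6 Discussion

The guarantee of [6] rests on avoiding actions that lose almost every round, and any class containing the WMBAs must satisfy this requirement to keep it. The further restrictions that WMBAs impose give sharper welfare predictions, but they also make the convergent worst extremum intractable.

Our results are asymptotic and give no rates. The games in Theorem 4 have payoff ties, so the complexity for randomly perturbed games remains open. Theorem 2 does not cover regularizers that are steep on only part of the boundary, nor the single-population setting in which the conjecture of [11] was posed.

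## AI Use Statement

This paper and its proofs were produced by Claude, an AI model made by Anthropic. No result proved here relies on computer calculation, and the proofs have not been machine-checked.

# Appendix

Section A treats rationalizability, Section B the learning algorithms, and Section C limit sets and welfare. Each result is recalled briefly before its proof.

**Notation.** The norm $\|\cdot\|$ is $\ell_1$, $[z]_+\doteq\max\{z,0\}$, and $e_a$ is the point mass at $a$.

## A Rationalizability

### A.1 Two Lemmas

The first lemma lets us design an algorithm on a single history. It is the fallback construction of [6, Lemma 6].

**Lemma 1.** *Suppose a sequence of strategies satisfies some of the WMBA, DBA, and no-regret conditions on one reward history. Then some algorithm plays that sequence on that history and satisfies the same conditions on every history.*

*Proof.* Follow the sequence until an unexpected reward vector arrives, and then switch permanently to Euclidean follow-the-regularized-leader on the full history. By [6, Lemma 1], after any finite prefix this algorithm has regret $O(\sqrt T)$ and gives probability zero to actions with $\delta_t(a)>t^{-1/2}$. It therefore meets the no-regret and WMBA conditions, and hence the DBA condition. $\square$

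**Lemma 2.** *The limit set of any DBA dynamics satisfies (D).*

*Proof.* The set $S$ consists of the profiles $\mathbf a$ with $\limsup_T\bar{\mathbf p}_T(\mathbf a)>0$, so $\bar{\mathbf p}_T(S)\to1$. Suppose $a\in S_n$ violates (D). By (F1), there are $\sigma$ and $\kappa\in(0,\frac12]$ such that $u_n(\sigma,\mathbf s)-u_n(a,\mathbf s)\ge2\kappa$ for all $\mathbf s\in S_{-n}$. With $\epsilon_t\doteq1-\mathbf p_{-n,t}(S_{-n})$,
$$\langle\sigma,r_{n,t}\rangle-r_{n,t}(a)\ge2\kappa(1-\epsilon_t)-\epsilon_t\ge2\kappa-2\epsilon_t.\tag{3}$$
The averages of $\epsilon_t$ tend to zero, so the rounds with $\epsilon_t>\kappa/2$ are sparse. Thus $a$ is essentially dominated and $\bar p_{n,T}(a)\to0$, contradicting $a\in S_n$. $\square$

### A.2 Proof of Theorem 1

**Theorem 1.** *DBAs guarantee rationalizability, and every other algorithm fails against some $\mathrm{WMBA}_{\mathrm{NR}}$ opponent.*

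*Proof. Sufficiency.* By Lemma 2 and (F2), $S\subseteq\prod_nS_n\subseteq\tilde{\mathcal A}$, and $\bar{\mathbf p}_T(S)\to1$.

*Necessity.* Let $\mathcal L$ be an algorithm on $\mathcal A_1$ that is not a DBA. Choose a history $(r_t)$ and $a,\sigma,\kappa,E$ satisfying (1), with $\bar p_T(a)\not\to0$. The polytope
$$R\doteq\{r\in[0,1]^{\mathcal A_1}:\langle\sigma,r\rangle\ge r(a)+\kappa\}$$
contains $r_t$ for every $t\notin E$.

Give player 2 a *good* action for each vertex of $R$ and a separate *bad* action for each vertex of the cube $[0,1]^{\mathcal A_1}$. When player 2 uses an action with vertex $v$, player 1 earns $v(b)$ from action $b$. Player 2 earns $1$ from good actions and $0$ from bad ones. IESDS removes the bad actions, after which $\sigma$ strictly dominates $a$. Hence $a\notin\tilde{\mathcal A}_1$.

Choose a mixture $q_t$ of player 2's actions with mean vertex $r_t$, using good actions if $t\notin E$ and bad actions if $t\in E$. Player 2's own reward history is constant. On it, $(q_t)$ uses actions with positive gap only on the sparse set $E$, so it satisfies the WMBA and no-regret conditions. By Lemma 1, some $\mathrm{WMBA}_{\mathrm{NR}}$ plays $(q_t)$ in this game. Against it, $\mathcal L$ observes exactly $(r_t)$. Since $\bar{\mathbf p}_T(\tilde{\mathcal A})\le1-\bar p_{1,T}(a)$, concentration fails. $\square$

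**Pure dominance.** If $\sigma$ is restricted to pure actions, (3) shows that no action of $S_n$ is strictly dominated on $S_{-n}$ by a pure action. By induction on the stages, $\prod_nS_n$ survives iterated pure elimination. The necessity proof is unchanged.

### A.3 Compact Action Spaces

**Proposition 2.** *In compact continuous games, DBA dynamics concentrate on every neighborhood of the CRS.*

*Proof.* Let $B_n$ be the set of actions having no open neighborhood of vanishing frequency. It is closed. For open $O_n\supseteq B_n$, the complement of $O_n$ is compact, so it is covered by finitely many sets of vanishing frequency. Hence $\bar p_{n,T}(O_n)\to1$, and in particular $B_n\ne\emptyset$. An open set containing a product of compact sets contains a product of their neighborhoods. So every open neighborhood of $\mathbf B\doteq\prod_nB_n$, or of $\mathbf B_{-n}$, has frequency tending to one.

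Suppose $a\in B_n$ is a best response to no belief on $\mathbf B_{-n}$. The minimax theorem for continuous games on compact metric spaces gives $\sigma$ and $\kappa>0$ with $u_n(\sigma,\cdot)-u_n(a,\cdot)>2\kappa$ on $\mathbf B_{-n}$. This inequality also holds on an open neighborhood of $\mathbf B_{-n}$. Applying (3) to that neighborhood shows that $a$ is essentially dominated, contradicting $a\in B_n$. Thus no action in $\mathbf B$ is ever deleted, and $\mathbf B$ lies in the CRS. $\square$

## B Algorithms

Let $H_T\doteq\sum_{t\le T}\eta_t$. For a sequence with $d_0=0$, summation by parts gives
$$\sum_{t\le T}\eta_t(d_t-d_{t-1})=\sum_{t\le T}\omega_{T,t}\frac{d_t}{t},\tag{4}$$
where $\omega_{T,t}\doteq t(\eta_t-\eta_{t+1})$ for $t<T$ and $\omega_{T,T}\doteq T\eta_T$. These weights are nonnegative and sum to $H_T\to\infty$. After division by $H_T$, every limit point of (4) therefore lies between $\liminf_t d_t/t$ and $\limsup_t d_t/t$.

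### B.1 Steep Mirror Descent

**Theorem 2, part 1.** *Steep MD is a DBA. With at least three actions and $\eta_t=\eta_1t^{-\alpha}$, $0<\alpha\le1$, it is not a WMBA.*

*Proof.* Steepness keeps the iterates interior. Summing the first-order conditions of (2) shows that $p_{T+1}$ maximizes $\langle y_T,p\rangle-\Psi(p)$, where $y_T\doteq\nabla\Psi(p_1)+\sum_{t\le T}\eta_tr_t$. We claim that
$$\max_by_T(b)-y_T(a)\to\infty\quad\Longrightarrow\quad p_{T+1}(a)\to0.\tag{5}$$
If $\Psi$ is continuous, moving the mass of $a$ to $b$ gives $p_{T+1}(a)(y_T(b)-y_T(a))\le\max\Psi-\min\Psi$. If it is separable, the first-order condition gives $\psi'(p_{T+1}(a))\le\psi'(1)-(y_T(b)-y_T(a))$. Either bound proves (5).

Under (1), the sequence $d_T\doteq\sum_{t\le T}(\langle\sigma,r_t\rangle-r_t(a))$ has $\liminf_T d_T/T\ge\kappa$. By (4), $\langle\sigma,y_T\rangle-y_T(a)\to\infty$. By (5), MD is a DBA.

For the second claim, fix actions $a,b_+,b_-$ and $\varepsilon\in(0,\frac18]$. Set $d_0^\pm\doteq0$ and
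$$d_t^\pm\doteq t\left(\varepsilon-\tfrac14[\pm\sin\log t]_+\right),\qquad r_t(a)\doteq\tfrac12,\qquad r_t(b_\pm)\doteq\tfrac12+d_t^\pm-d_{t-1}^\pm.$$
All other rewards are zero. The rewards lie in $[0,1]$ because $t\mapsto d^\pm_t$ has Lipschitz constant at most $\varepsilon+\sqrt2/4<\frac12$. Since $\max\{d_T^+,d_T^-\}=\varepsilon T$, we have $\delta_T(a)=\varepsilon$ for every $T$.

Consider the intervals $[e^{2\pi k},e^{2\pi(k+1)})$. On each, both inequalities $\pm\sin\log t\ge\frac12$ hold on fractions of the rounds bounded away from zero, and $\eta_t$ varies by a bounded factor. The sums of $\eta_t$ over consecutive intervals also have bounded ratios. Hence there is $\theta>0$, independent of $\varepsilon$, with
$$\sum_{t<T}\eta_t[\pm\sin\log t]_+\ge\theta H_T$$
for large $T$. The mean value theorem gives $\omega_{T,t}\ge\alpha\eta_t/4$ for $t<T$, so (4) yields
$$y_T(b_\pm)-y_T(a)\le(\varepsilon-\alpha\theta/16)H_T+O(1).$$
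Take $\varepsilon<\alpha\theta/16$. Then (5) applies to every action other than $a$, so $p_t(a)\to1$ although $a$ has constant positive gap. $\square$

### B.2 Two Cycling Players

The *length* of a set $I$ of rounds is $\sum_{t\in I}\eta_t$. We first construct an oscillation of fixed amplitude whose phases are as long as we wish.

**Lemma 3.** *Let two players run non-steep MD on actions $\{0,1\}$. There are $x^*\in\{\frac13,\frac23\}$ and $\gamma>0$ with the following property, where $x_t\doteq p_{1,t}(1)-x^*$. For every $\ell>0$, there are a $2\times2$ game and $L<\infty$ such that every interval of length at least $L$ contains a subinterval of length above $\ell$ on which $x_t\ge\gamma$, and another on which $x_t\le-\gamma$.*

*Proof.* Choose $x^*\ne p_{1,1}(1)$, and let $\lambda\in(0,\frac12]$ be fixed below. Action $0$ pays $\frac12$. Against action $i$, action $1$ pays $\frac12+\lambda(i-x^*)$ to player 1 and $\frac12-\lambda(i-x^*)$ to player 2.

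Let $\phi$ be the derivative of the regularizer with respect to the probability of action $1$, shifted so that $\phi(x^*)=0$. It is an increasing homeomorphism from $[0,1]$ onto a compact interval $J$ with $0$ in its interior. Put $G\doteq\phi^{-1}-x^*$, $\xi_t\doteq\phi(p_{1,t}(1))$, and $\zeta_t\doteq\phi(p_{2,t}(1))$. Then $x_t=G(\xi_t)$, $|G|\le1$, and (2) becomes
$$\xi_{t+1}=\Pi_J\big(\xi_t+\lambda\eta_tG(\zeta_t)\big),\qquad\zeta_{t+1}=\Pi_J\big(\zeta_t-\lambda\eta_tG(\xi_t)\big),$$
where $\Pi_J$ is projection onto $J$.

*The state stays away from zero.* The function $F(\xi)\doteq\int_0^\xi G$ is convex and positive away from $0$. If neither projection is active, convexity shows that $F(\xi)+F(\zeta)$ does not decrease, since the two first-order terms cancel. If one is active, the new sum is at least the value of $F$ at an endpoint of $J$. The initial sum is positive. Hence there is $\rho>0$, independent of $\lambda$, with $[-\rho,\rho]\subseteq J$ and
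$$\max\{|\xi_t|,|\zeta_t|\}\ge\rho\qquad\text{for all }t.\tag{6}$$
Set $\gamma\doteq\min\{G(\rho/2),-G(-\rho/2)\}$, and choose $\lambda$ with $\lambda\eta_1\le\rho$ and $\lambda\ell\le\rho/2$.

*The state rotates.* Suppose $\xi_t\le-\rho$ and $\zeta_t,\zeta_{t+1}<\rho$. Then $\zeta_{t+1}\ge\zeta_t+\lambda\gamma\eta_t$. We also have $\xi_{t+1}\le-\rho$. Indeed, if $\zeta_t\le0$, then $\xi$ does not increase. If $\zeta_t>0$, then $|\zeta_{t+1}|<\rho$, so (6) gives $|\xi_{t+1}|\ge\rho$, while $\xi_{t+1}\le\xi_t+\lambda\eta_1\le0$.

So from $\{\xi\le-\rho\}$ the state reaches $\{\zeta\ge\rho\}$ within length $L_0\doteq|J|/(\lambda\gamma)+\eta_1$. With roles and signs exchanged, the same argument applies to each step of the cycle
$$\{\xi\le-\rho\}\to\{\zeta\ge\rho\}\to\{\xi\ge\rho\}\to\{\zeta\le-\rho\}\to\{\xi\le-\rho\}.$$
By (6), the state is always in one of these regions.

Finally, if $\pm\xi_s\ge\rho$, then $\pm\xi_t\ge\rho/2$ for all $t\ge s$ with $\sum_{s\le u<t}\eta_u\le\ell$. These rounds have total length in $(\ell,\ell+\eta_1]$, and $\pm x_t\ge\gamma$ on them. Thus $L\doteq4L_0+\ell+\eta_1$ suffices. $\square$

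### B.3 Non-Steep Mirror Descent

**Theorem 2, part 2.** *Under non-steep MD self-play, a strictly dominated action has nonvanishing frequency in some $2\times2\times3$ game.*

*Proof.* We add a third player with actions $a,b,c$, who does not affect the payoffs of the first two. Below, $\Psi$, $p_t$, and $r_t$ refer to this player.

*The game.* Let $w(p)\doteq\langle\nabla\Psi(p),e_b-e_a\rangle$. Strict convexity gives $w(e_b)>w(e_a)$, so either $w(e_b)>w(e_c)$ or $w(e_a)<w(e_c)$. Exchanging the names $a$ and $b$ if necessary, we may assume
$$4\beta\doteq w(e_b)-w(e_c)>0.$$
Choose $\varepsilon\in(0,\frac14)$ such that $|w(p)-w(e_i)|\le\beta$ whenever $i\in\{b,c\}$ and $p(i)\ge1-2\varepsilon$. Let $D\doteq\max D_\Psi<\infty$. Apply Lemma 3 with $\ell\doteq2D/(\gamma\varepsilon)$, and fix $0<\kappa<\min\{\frac12,\beta/(L+\eta_1)\}$.

Action $a$ pays $\frac12-\kappa$ and action $b$ pays $\frac12$, so $a$ is strictly dominated. Action $c$ pays $\frac12+\frac12(i-x^*)$ when player 1 plays $i$, so $r_t(c)=\frac12+\frac12x_t$.

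*Two inequalities.* Optimality in (2) means that
$$\langle\nabla\Psi(p_{t+1})-\nabla\Psi(p_t)-\eta_tr_t,\;p-p_{t+1}\rangle\ge0\qquad\text{for all }p.$$
Taking the direction $e_a-e_b$ gives
$$p_{t+1}(b)>0\quad\Longrightarrow\quad w(p_{t+1})\le w(p_t)+\kappa\eta_t.\tag{7}$$
The three-point identity for Bregman divergences gives
$$\eta_t\langle r_t,p-p_{t+1}\rangle\le D_\Psi(p,p_t)-D_\Psi(p,p_{t+1}).\tag{8}$$

*The dominated action keeps returning.* Partition time into consecutive *windows* with lengths in $[L,L+\eta_1]$. When $x_t\ge\gamma$, we have $\langle r_t,e_c-p_{t+1}\rangle\ge\frac\gamma2(1-p_{t+1}(c))$. The sum of (8) over any interval is at most $D$. By Lemma 3 and the choice of $\ell$, every window therefore contains a round $t$ with $p_{t+1}(c)\ge1-\varepsilon$.

When $x_t\le-\gamma$, we have $\langle r_t,e_b-p_{t+1}\rangle\ge\frac\gamma2p_{t+1}(c)$. In the same way, the next window contains a round $t'$ with $p_{t'+1}(c)\le\varepsilon$.

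We claim that $p_s(a)>\varepsilon$ for some $s\in[t+1,t'+1]$. Suppose not. Then $p_{t'+1}(b)\ge1-2\varepsilon$. Let $s_0$ be the last round of this interval with $p_{s_0}(c)\ge1-\varepsilon$. On all later rounds of the interval, $b$ has positive probability. By (7),
$$2\beta\le w(p_{t'+1})-w(p_{s_0})\le2\kappa(L+\eta_1)<2\beta,$$
a contradiction.

*Each return has weight bounded below.* By compactness and strict convexity, there is $\ell'\in(0,L)$ such that $D_\Psi(p,p')\le\ell'$ implies $|p(a)-p'(a)|\le\varepsilon/2$. Summing (8) with $p=p_s$ gives $D_\Psi(p_s,p_\tau)\le\sum_{s\le u<\tau}\eta_u$ for $\tau\ge s$. So $p_\tau(a)\ge\varepsilon/2$ on an interval that starts at $s$ and has length above $\ell'$.

Any four consecutive windows thus contribute at least $\varepsilon\ell'/2$ to $\sum_t\eta_tp_t(a)$. Hence
$$\liminf_T\frac1{H_T}\sum_{t\le T}\eta_tp_t(a)\ge\frac{\varepsilon\ell'}{8(L+\eta_1)}>0.$$
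Applying (4) with $d_T=T\bar p_T(a)$ gives $\limsup_T\bar p_T(a)>0$. $\square$

The last assertion of Theorem 2 follows from its two parts and Theorem 1, because $\sum_a\psi(p(a))$ is non-steep when $\psi'(0+)$ is finite.

### B.4 Other Algorithms

**Proposition 3.** *No-internal-regret algorithms, contextual MBAs, and sliding-window leaders are DBAs but need not be WMBAs.*

*Proof.* Assume (1), and write $E_T\doteq|E\cap[1,T]|=o(T)$. Note that $\kappa\le1$.

*Internal regret.* We have
$$\kappa T\bar p_T(a)-2E_T\le\sum_b\sigma(b)\sum_{t\le T}p_t(a)(r_t(b)-r_t(a))\le o(T).$$

*Contexts.* Let there be $k$ contexts, let $\gamma_t$ be the largest of their thresholds, and fix $\varepsilon>0$. In at most $k(\varepsilon T+1)$ of the first $T$ rounds, the active MBA has fewer than $\varepsilon T$ observations. In the other rounds, it sees a gap for $a$ of at least $\kappa-2E_T/(\varepsilon T)$. For large $T$, it then gives $a$ probability at most $\gamma_{\lceil\varepsilon T\rceil}$. Thus $\limsup_T\bar p_T(a)\le k\varepsilon$ for every $\varepsilon$.

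*Sliding windows.* Action $a$ cannot lead on $m$ rounds that avoid $E$, so it is played on at most $m(E_T+1)$ of the first $T$ rounds.

*Separation.* With two actions, no regret and no internal regret coincide, and [6, Section A.4] gives a two-action no-regret algorithm that is not a WMBA. For the other families, alternate $4m$ rounds of rewards $(1,0)$ with $4m$ rounds of $(\frac12,1)$. The gap of the second action tends to $\frac14$. A sliding-window leader plays it on at least $3m$ rounds of each period. Follow-the-leader with the phase as its context plays it with limiting frequency $\frac12$. $\square$

## C Limits of Empirical Strategies and Welfare

### C.1 Limit Sets

**Theorem 3.** *The attainable sets are the nonempty compact connected sets satisfying (W) for WMBAs and (D) for DBAs, restricted to sets of CCEs under no regret.*

*Proof. Necessity.* The sequence $\bar{\mathbf p}_T$ is bounded and its increments vanish, so its limit set is nonempty, compact, and connected. Lemma 2 gives (D) for DBAs. For WMBAs, each $a\in S_n$ has nonvanishing frequency, so its gap tends to zero along a subsequence. Any limit point of $\bar{\mathbf p}_T$ along that subsequence witnesses (W). By continuity, no regret holds along the play exactly when all limit points are CCEs.

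*Sufficiency.* Since $\Lambda$ is connected, any two of its points are joined by a finite chain in $\Lambda$ with steps at most $1/j$. Visit a finite $1/j$-net of $\Lambda$ by such chains, for $j=1,2,\dots$ in turn. This gives a sequence $\boldsymbol\mu^k\in\Lambda$ with limit set $\Lambda$ and $\|\boldsymbol\mu^{k+1}-\boldsymbol\mu^k\|\to0$.

By [6, Lemma 4], for every $\boldsymbol\mu$ there is a sequence of profiles in its support whose counts after any $T$ rounds differ from $T\boldsymbol\mu$ by less than $|\mathcal A|$ in each coordinate. Play any profile of $S$ in round 1. In rounds $(k-1)!<t\le k!$, play this sequence for $\boldsymbol\mu^k$. For $k!\le T\le(k+1)!$,
$$\|\bar{\mathbf p}_T-\boldsymbol\mu^k\|\le\|\boldsymbol\mu^{k+1}-\boldsymbol\mu^k\|+\frac2k+\frac{2|\mathcal A|^2}{k!},$$
so the limit set is $\Lambda$.

Actions outside $S_n$ are never played. Under (W), every action in $S_n$ has gap tending to zero along a subsequence, so the WMBA condition holds on this history. For DBAs, note that every profile of $S$ is played on a nonsparse set of rounds. An essentially dominated action is therefore strictly dominated on $S_{-n}$, and by (D) it lies outside $S_n$. If $\Lambda$ consists of CCEs, no regret holds as well. Lemma 1 turns the schedule into algorithms of the required class. $\square$

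### C.2 Efficient Computation

For a set $S$ of profiles, let $\mathcal D(S)$ be the distributions supported on $S$. Under no regret, restrict it to CCEs. For a product $\mathbf B$ and $a\in B_n$, put
$$Q_a(\mathbf B)\doteq\{\boldsymbol\mu\in\mathcal D(\mathbf B):a\in\mathrm{BR}_n(\boldsymbol\mu_{-n})\}.$$

**Proposition 4.** *Whether WMBAs, with or without no regret, attain a subset of a polytope $P$ is decidable in polynomial time.*

*Proof.* Such a subset exists exactly when some nonempty product $\mathbf B$ satisfies
$$Q_a(\mathbf B)\cap P\ne\emptyset\qquad\text{for all }n\text{ and }a\in B_n.\tag{9}$$
Both directions follow from Theorem 3. Given $\Lambda$, take $\mathbf B=\prod_nS_n$. Given $\mathbf B$, let $\Lambda$ be the convex hull of one point from each set in (9).

Starting from $\mathbf B=\mathcal A$, repeatedly delete an action that violates (9). The sets $Q_a(\mathbf B)$ are increasing in $\mathbf B$, so every product satisfying (9) survives. The answer is yes exactly when the final product is nonempty, and each test is a linear program. $\square$

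**Theorem 5.** *For DBAs, with or without no regret, attainable singletons are dense in an efficiently computable polytope that contains every attainable set.*

*Proof.* Start from $S=\mathcal A$. Repeatedly delete a profile $\mathbf s$ if it has zero mass under all of $\mathcal D(S)$, or if some $s_n$ is a best response to no belief on $S_{-n}$. This takes polynomially many linear programs. Let $S^*$ be the final set, and put $P_{\mathcal C}\doteq\mathcal D(S^*)$.

By Theorem 3 and induction, no profile in the support of an attainable set is deleted. So $P_{\mathcal C}$ contains every attainable set, and in particular it is nonempty. Since the first rule no longer applies, averaging gives $\boldsymbol\mu^*\in P_{\mathcal C}$ with support exactly $S^*$. For $\boldsymbol\mu\in P_{\mathcal C}$ and $\varepsilon\in(0,1]$, the distribution $(1-\varepsilon)\boldsymbol\mu+\varepsilon\boldsymbol\mu^*$ also has support $S^*$. Since the second rule no longer applies, its singleton satisfies (D) and is attainable. The formulas for the extrema follow.

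If no regret is not imposed, the first rule never applies. By (F2), no profile of the CRS is deleted and $\prod_nS_n^*\subseteq\tilde{\mathcal A}$, so $S^*=\tilde{\mathcal A}$. $\square$

### C.3 Convergent Worst Extremum

We reduce from 3-SAT with $M\ge2$ clauses. Let $V\doteq[M]\times\{0,1,2\}$ index the literal occurrences, let $V_j$ be those in clause $j$, and put $g(j,s)\doteq s$. Two distinct occurrences *conflict* if they share a clause or are complementary literals. A *selection* is a conflict-free set meeting every $V_j$. One exists exactly when the formula is satisfiable.

Let $X\doteq[M-1]\times\{+,-\}$ be a set of *checkers*, with
$$\chi_{(j,\pm)}(v)\doteq\pm\big(\mathbf 1\{v\in V_j\}-3\cdot\mathbf 1\{v\in V_{j+1}\}\big).$$
Extend $g$ and $\chi$ linearly. For a nonnegative measure $q$ on $V$, we have $\max_{c\in X}\chi_c(q)\ge0$. Equality holds exactly when $q(V_j)=3q(V_{j+1})$ for all $j<M$, in which case we call $q$ *balanced*. All balanced probability distributions have the same clause masses $m_j\propto3^{-j}$.

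We say that $q\in\Delta(V)$ *fits* $v$ if it is balanced and gives no mass to occurrences in conflict with $v$. For $v\in V_j$, this forces $q(v)=m_j$. The balanced distribution on a selection fits each of its members. The next lemma is a converse.

**Lemma 4.** *Let $W\subseteq V$ be nonempty. Suppose each $v\in W$ is fitted by some $q^v\in\Delta(W)$, and $g(q^v)$ does not depend on $v$. Then $W$ is a selection.*

*Proof.* Every $m_j$ is positive, so $W$ meets every clause. Suppose it meets some clause twice, and let $j$ be the first such clause. Take $v=(j,s)$ and $v'=(j,s')$ in $W$ with $s>s'$. The distributions $q^v$ and $q^{v'}$ agree on all earlier clauses, so
$$g(q^v)-g(q^{v'})\ge m_j-2\sum_{k>j}m_k=m_M>0,$$
a contradiction. Thus $W$ has one member per clause. Each $q^v$ then has support $W$, so $W$ has no conflicts. $\square$

**Theorem 4.** *For both WMBA classes, the threshold problem for $\underline{\mathrm{Wel}}_c$ is in NP, and it is NP-hard to distinguish $\underline{\mathrm{Wel}}_c\le\varepsilon$ from $\underline{\mathrm{Wel}}_c=1$.*

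*Proof. Membership.* By (9), welfare can converge to $h$ exactly when some nonempty product $\mathbf B$ admits points $\boldsymbol\mu^a\in Q_a(\mathbf B)$, one per action, all with welfare $h$. For fixed $\mathbf B$, minimizing $h$ is a linear program. Some $\mathbf B$ is feasible because a Nash equilibrium exists. The infimum is therefore attained, and $\mathbf B$ is a certificate.

*Hardness for* $\mathrm{WMBA}$. Fix an integer $K\ge11/\varepsilon$. The rows are $(V\times\{0,1\})\cup X$, and the columns are $(V\times\{0,1\})\cup\{z\}$. We call the second coordinate the *layer*. Define
$$Z((v,i),(v',i'))\doteq\begin{cases}0&\text{if }i'=i\text{ and }v'\text{ does not conflict with }v,\\-6&\text{if }i'\ne i\text{ and }v'=v,\\-1&\text{otherwise,}\end{cases}$$
and, for $c\in X$,
$$Z((v,i),z)\doteq-5,\qquad Z(c,(v',i'))\doteq\chi_c(v'),\qquad Z(c,z)\doteq-4.$$
Extend $g$ to columns by $g((v,i))\doteq g(v)$ and $g(z)\doteq K$. The payoffs are
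$$u_1(a,b)\doteq\frac{6+Z(a,b)+g(b)}{9+K},\qquad u_2(a,b)\doteq\frac{3-Z(a,b)}{9+K}.$$
They lie in $[0,1]$, and $\mathrm{Wel}(\boldsymbol\mu)=(9+g(\mu_2))/(9+K)$. Best responses are those of the zero-sum game $Z$, and they have two properties.

(a) *Row $(v,i)$ is a best response to $y$ exactly when $y$ is the layer-$i$ copy of a distribution that fits $v$.* This row earns at most $-5y(z)$, and the best checker earns at least $-4y(z)$. If the row is a best response, then $y(z)=0$ and both earn zero, which gives the stated form of $y$. Conversely, against such a $y$ this row earns zero and no row earns more.

(b) *Column $(v,1-i)$ is a best response to the pure row $(v,i)$, and to no mixture that omits that row.* Its entry in that row is $-6$, the smallest in the matrix. In every other row its entry is at least $-3$, while the entry of $z$ is at most $-4$.

Suppose $W$ is a selection, and let $q$ be the balanced distribution on it. Let $\Lambda$ consist of all $\boldsymbol\mu$ whose first marginal is supported on $W\times\{0,1\}$ and whose second marginal is a mixture of the two copies of $q$. This set is compact and convex, and it satisfies (W) by (a) and (b). Welfare is constant on it and at most $11/(9+K)\le\varepsilon$.

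Conversely, let $\Lambda$ be attainable with constant welfare, and put $W\doteq\{v:(v,i)\in S_1\text{ for some }i\}$. By (W) and (b), every column $(v,i)\in S_2$ has $v\in W$. If $W$ is empty, then $S_2=\{z\}$ and welfare is $1$. Otherwise, (W) and (a) give the hypotheses of Lemma 4, and the formula is satisfiable.

*Hardness for* $\mathrm{WMBA}_{\mathrm{NR}}$. Give both players the actions $V\cup X$. For $v,v'\in V$ and $c,c'\in X$, define
$$Z'(v,v')\doteq-\mathbf 1\{v,v'\text{ conflict}\},\quad Z'(v,c)\doteq-3,\quad Z'(c,v)\doteq\chi_c(v),\quad Z'(c,c')\doteq0.$$
With $g(c)\doteq K$, the payoffs are
$$u_1(a,b)\doteq\frac{3+Z'(a,b)+g(b)}{6+K},\qquad u_2(a,b)\doteq\frac{3+Z'(b,a)}{6+K}.$$
They are nonnegative, and their sum is at most $1$, with equality on $X\times X$. In terms of $Z'$, an action $v\in V$ earns at most zero and the best checker earns at least zero. So, for either player, $v$ is a best response to $y$ exactly when $y\in\Delta(V)$ and $y$ fits $v$.

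If $q$ is the balanced distribution on a selection, then $q\otimes q$ is a Nash equilibrium with welfare at most $8/(6+K)\le\varepsilon$. Its singleton is attainable by Theorem 3.

Conversely, let $\Lambda$ be attainable under no regret with constant welfare, and put $W\doteq S_1\cap V$. For $v\in S_2\cap V$, (W) gives $\boldsymbol\mu\in\Lambda$ whose first marginal fits $v$. Then $\mu_1(v)>0$, so $v\in W$. If $W$ is empty, it follows that $S\subseteq X\times X$ and welfare is $1$.

Otherwise, for each $v\in W$ choose $\boldsymbol\mu\in\Lambda$ whose second marginal fits $v$. Then $\mu_2\in\Delta(W)$. Since $\boldsymbol\mu$ is a CCE and player 2 can deviate to any checker, $\mathbb E_{\boldsymbol\mu}Z'(b,a)\ge0$. But $b\in V$ on the support of $\boldsymbol\mu$, so $Z'(b,a)\le0$ there, and it must vanish throughout the support. Hence $a\in V$ does not conflict with $b$, and $Z'(a,b)=0$ too.

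It follows that $\mathrm{Wel}(\boldsymbol\mu)=(6+g(\mu_2))/(6+K)$, so $g(\mu_2)$ does not depend on $v$. By Lemma 4, the formula is satisfiable.

Both games have $O(M)$ actions, with payoffs from a finite set determined by $K$. $\square$

**MBA welfare in the first game.** We finally verify the claim in Section 5. Column $z$ holds every row of $Z$ to at most $-4$. Against any mixed strategy $y$ other than $z$, some checker earns at least $-4y(z)>-4$. So $z$ is the unique optimal column strategy. MBAs best respond to empirical frequencies up to vanishing errors [6, Proposition 4], and the empirical frequencies of such processes approach the Nash equilibria in two-player zero-sum games [9]. Hence $\bar p_{2,T}(z)\to1$, and welfare converges to $1$.
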